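\documentclass[10pt]{article}
\usepackage{indentfirst}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\qcmax}{Q||C_{\max}}

\title{A Short Proof of the Fleischer--Wang Lower Bound for Envy-Free and Truthful Scheduling on Related Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization on $m\geq 2$ related machines whose speeds are private and may be any positive reals. Fleischer and Wang proved that no deterministic mechanism that is truthful, envy-free, individually rational, and anonymous has approximation ratio below $2-1/m$. We prove the following about deterministic, truthful, envy-free, and individually rational mechanisms, without assuming anonymity.
\begin{enumerate}
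\item The ratio is at least $2$. This implies the theorem of Fleischer and Wang. The proof takes two short paragraphs and uses only the definitions.
\item With one more lemma, the ratio is at least $m$. The VCG mechanism attains this bound, so it is optimal in this class.
\end{enumerate}
\end{abstract}

\setlength{\parskip}{0.3\baselineskip}

\section{Introduction}
In the problem $\qcmax$, indivisible jobs must be distributed among $m$ machines so that the last machine finishes as early as possible. Machine $i$ spends time $t_i$ on each unit of work. Following Fleischer and Wang~\cite{fw}, we call $t_i$ its \emph{speed}, so a smaller $t_i$ means a quicker machine. When speeds are private, a mechanism collects a bid from each machine and responds with a schedule and with payments. A machine cares about its \emph{utility}, which is its payment minus its running time. We place three requirements on the mechanism.

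\begin{description}
\item[Individually rational] A machine that bids its speed is paid at least its running time.
\item[Truthful] Whatever the others bid, a machine gains nothing by misreporting its speed.
\item[Envy-free] No machine prefers the work and payment of another machine to its own.
\end{description}

The VCG mechanism meets all three, but it uses only one machine, and its approximation ratio is $m$. The main theorem of Fleischer and Wang~\cite[Theorem~3]{fw} is a lower bound of $2-1/m$ for deterministic mechanisms that meet all three and are also \emph{anonymous}, meaning roughly that they ignore the names of the machines. Their proof starts from the integral formula for truthful payments~\cite{at}. Anonymity shows that the free term of this formula is the same function for every machine. That function is then bounded from below by integrating the workload, and from above by a chain of envy constraints.

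We avoid the formula and both estimates by choosing a different instance. With $m$ identical jobs and nearly equal bids, a mechanism of ratio below $2$ has to give each machine one job. Envy-freeness then makes all payments equal, and truthfulness prevents any one machine from changing this common payment. So the bids can be raised in small steps, as far as we like, while the payment stays the same. Eventually it no longer covers the cost of a job.

\paragraph{Our Results.}
Let $m\geq2$, and let speeds range over all positive reals. For deterministic, truthful, envy-free, and individually rational mechanisms, anonymous or not, we prove two bounds.
\begin{enumerate}
\item No such mechanism has ratio below $2$ (Section~\ref{sec:two}). That section alone is a complete proof of the theorem of Fleischer and Wang, with a larger bound and one hypothesis fewer.
\item No such mechanism has ratio below $m$ (Section~\ref{sec:tight}). Fleischer and Wang~\cite[Section~6]{fw} ask whether VCG is optimal. For this class of mechanisms the answer is yes.
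\end{enumerate}

\paragraph{Related Work.}
The closest work is~\cite{fw}, and we know of no other proof or improvement of its bound. Section~\ref{sec:tight} borrows a device from Claim~7 of that paper: machines with very large bids receive no jobs, so their payments can be compared through envy-freeness.

Neither truthfulness nor envy-freeness is an obstacle by itself. Archer and Tardos~\cite{at} show that an optimal schedule can be implemented truthfully, Christodoulou and Kov\'acs~\cite{ck} give a deterministic truthful PTAS, and Mu'alem~\cite{mu} gives an envy-free PTAS.

The two requirements have been combined in other settings. Goldberg and Hartline~\cite{gh} study digital goods, where envy-freeness also forces a single price, and show that no truthful envy-free auction is constant-competitive. Ohseto~\cite{oh} characterizes truthful envy-free mechanisms for identical goods when each agent receives at most one. Cohen et al.~\cite{interplay} characterize the allocations that admit truthful envy-free payments through a graph with an arc for each constraint of either kind. Our arguments can be read as walks in that graph, but they do not use the characterization.

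\section{Preliminaries}
The number of machines is $m\geq 2$. (For $m=1$ the bound $2-1/m=1$ holds trivially.) The job lengths are fixed and public, and their sum is $L$. A deterministic mechanism $M=(w,p)$ takes any vector $b$ of $m$ positive bids, places each job on one machine, and pays $p_i(b)$ to machine $i$. The \emph{workload} $w_i(b)$ is the total length of the jobs placed on machine $i$. If the bid $b_i$ is its true speed, machine $i$ has utility
\[
u_i(b)=p_i(b)-b_iw_i(b).
\]
We write $(x,b_{-i})$ for $b$ with its $i$th entry replaced by $x$. The mechanism is \emph{truthful}, \emph{envy-free}, and \emph{individually rational}, respectively, if for all $b$, all machines $i,j$, and all $x>0$,
\begin{align}
u_i(b)&\geq p_i(x,b_{-i})-b_iw_i(x,b_{-i}), \tag{IC}\label{ic}\\
u_i(b)&\geq p_j(b)-b_iw_j(b), \tag{EF}\label{ef}\\
u_i(b)&\geq 0. \tag{IR}\label{ir}
\end{align}
It is \emph{$c$-approximate} if $\max_i b_iw_i(b)\leq c\cdot\opt(b)$ for all $b$, where $\opt(b)$ is the smallest makespan of any schedule when the speeds are $b$. Necessarily $c\geq1$.

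\section{Lower Bound Without Anonymity}\label{sec:two}
This section proves the following strengthening of the theorem of Fleischer and Wang.

\begin{theorem}\label{thm:two}
For $m\geq2$ and $c<2$, no deterministic, truthful, envy-free, and individually rational mechanism is $c$-approximate.
\end{theorem}

The proof rests on one observation: while workloads stay equal and constant, so do payments.

\begin{lemma}\label{lem:const}
Let $M$ be truthful and envy-free. Fix a nonempty set $S$ of machines, the bids of the machines outside $S$, and an interval $I\subseteq(0,\infty)$. Consider the bid vectors in which every machine of $S$ bids in $I$. If there is a number $q$ such that $w_i(b)=q$ for all these $b$ and all $i\in S$, then there is a number $P$ such that $p_i(b)=P$ for all these $b$ and all $i\in S$.
\end{lemma}
\begin{proof}
On these vectors, the workload terms in \eqref{ef} and \eqref{ic} cancel for machines in $S$. So \eqref{ef}, applied in both directions, shows that all machines of $S$ receive the same payment $P(b)$. If two of the vectors, $b$ and $b'$, differ only in the bid of machine $i\in S$, then \eqref{ic}, applied in both directions, gives $P(b)=p_i(b)=p_i(b')=P(b')$. We can pass between any two of the vectors by changing one bid at a time, so $P(b)$ is constant.
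\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose $M$ is such a mechanism and is $c$-approximate. Take $m$ jobs of length $1$, and choose $r$ with $1<r<2/c$. Let $a>0$ and let all bids lie in $[a,ra]$. Placing one job on each machine shows that $\opt\leq ra$, whereas a machine with two or more jobs runs for time at least $2a>c\cdot ra$. Hence $M$ gives every machine exactly one job. Lemma~\ref{lem:const}, with $S$ the set of all machines, yields $p_1(a,\ldots,a)=p_1(ra,\ldots,ra)$. Applying this with $a=1,r,r^2,\ldots$ and then using \eqref{ir}, we get
\[
p_1(1,\ldots,1)~=~p_1(r^k,\ldots,r^k)~\geq~r^k\qquad\text{for every integer }k\geq1.
\]
This is impossible, since $r>1$.
\end{proof}

\section{Matching the VCG Mechanism}\label{sec:tight}
The proof of the Fleischer--Wang theorem is now complete. In this section we raise the bound to $m$.

No larger bound is possible, as is known~\cite{capacitated,fw}. The VCG mechanism gives all jobs to a lowest bidder, pays it $L$ times the lowest of the other bids, and pays the others nothing. This is a second-price auction, so it is truthful. At this price the winner's utility is nonnegative and no loser would profit from the work, so it is also individually rational and envy-free. It is $m$-approximate because every schedule has a machine with workload at least $L/m$.

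\begin{theorem}\label{thm:tight}
For $m\geq2$ and $c<m$, no deterministic, truthful, envy-free, and individually rational mechanism is $c$-approximate.
\end{theorem}

We use the standard restatement of \eqref{ic} in terms of utilities. For $x<y$, the constraints that speed $x$ not gain by bidding $y$, and speed $y$ not gain by bidding $x$, rearrange to
\begin{equation}\label{eq:slope}
(y-x)\,w_i(y,b_{-i})~\leq~u_i(x,b_{-i})-u_i(y,b_{-i})~\leq~(y-x)\,w_i(x,b_{-i}).
\end{equation}
In particular, the utility of a machine cannot rise when it becomes slower. The next lemma says that the same holds for two tied machines that become slower together.

\begin{lemma}\label{lem:pair}
Let $M$ be deterministic, truthful, and envy-free. Fix machines $i\neq j$ and the bids of all other machines, and write $(x,y)$ for the vector in which $i$ bids $x$ and $j$ bids $y$. Then $\phi(x):=u_j(x,x)$ is nonincreasing in $x$.
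\end{lemma}
\begin{proof}
By \eqref{ef}, machines with equal bids have equal utilities, so $\phi(x)=u_i(x,x)$ as well. For $x<y$, inequalities \eqref{eq:slope} and \eqref{ef} give
\begin{align}
\phi(x)~&\geq~u_j(x,y)~\geq~p_i(x,y)-y\,w_i(x,y),\label{eq:low}\\
\phi(y)~&\leq~u_i(x,y)~=~p_i(x,y)-x\,w_i(x,y).\label{eq:high}
\end{align}
Subtracting, and using $w_i\leq L$, we obtain
\begin{equation}\label{eq:lip}
\phi(x)~\geq~\phi(y)-L(y-x).
\end{equation}

Let $0<a<a'$, and let $z$ be the infimum of the nonempty set $A=\{y\in[a,a']:\phi(y)\geq\phi(a')\}$. Then $z\in A$: otherwise there are points $y\in A$ decreasing to $z$, and \eqref{eq:lip} with $x=z$ gives $\phi(z)\geq\phi(a')$ in the limit. It remains to show that $z=a$.

Suppose $z>a$. Only finitely many workloads are possible, so there is a sequence $x_1<x_2<\cdots$ in $(a,z)$, converging to $z$, on which $w_i(x_k,z)$ has a constant value $q$. By \eqref{ic}, the payment $p_i(x_k,z)$ also has a constant value $\pi$. Now \eqref{eq:high} says that $\phi(z)\leq\pi-x_kq$ for all $k$, so $\phi(z)\leq\pi-zq$. By \eqref{eq:low},
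\[
\phi(x_1)~\geq~\pi-zq~\geq~\phi(z)~\geq~\phi(a').
\]
Thus $x_1\in A$, although $x_1<z$. This contradiction shows that $z=a$, and so $\phi(a)\geq\phi(a')$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:tight}.}
Let $M$ be deterministic, truthful, envy-free, individually rational, and $c$-approximate. Again take $m$ jobs of length $1$. We show that a fixed additive lead is enough to win all of them.

\begin{claim}\label{claim:gap}
There is a $K>0$ such that, for every $\alpha\geq1$, machine $1$ receives all jobs when the bids are $(\alpha,\alpha+K,\ldots,\alpha+K)$.
\end{claim}
\begin{proof}
Let $B=cm+1$. When machine $1$ bids $1$ we have $\opt\leq m$, so a machine that bids at least $B$ receives no job. Apply Lemma~\ref{lem:const} with $b_1=1$, $S=\{2,\ldots,m\}$, $I=[B,\infty)$, and $q=0$. It gives a number $P$ such that, whenever machine $1$ bids $1$ and all the others bid at least $B$, each of the others has payment and utility $P$. By \eqref{ir}, $P\geq0$. Set $K=P+mB$.

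Fix $\alpha\geq1$ and $j\neq1$. Write $(x,y)$ for the vector in which machine $1$ bids $x$, machine $j$ bids $y$, and every other machine bids $\alpha+K$. Since $\alpha+K\geq B$, we have $u_j(1,B)=P$. Therefore
\begin{align*}
K\cdot w_j(\alpha,\alpha+K)
~&\leq~u_j(\alpha,\alpha) &&\text{by \eqref{eq:slope} and \eqref{ir}}\\
&\leq~u_j(1,1) &&\text{by Lemma~\ref{lem:pair}}\\
&\leq~u_j(1,B)+(B-1)m &&\text{by \eqref{eq:slope}}\\
&=~P+(B-1)m~<~K.
\end{align*}
Workloads are integers, so $w_j(\alpha,\alpha+K)=0$. This holds for every $j\neq1$.
\end{proof}

On the bids of Claim~\ref{claim:gap}, the makespan of $M$ is $m\alpha$, while one job per machine gives makespan $\alpha+K$. Hence $c\geq m\alpha/(\alpha+K)$ for every $\alpha\geq1$. Letting $\alpha\to\infty$ gives $c\geq m$. \qed

\section{Open Questions}
We have treated only deterministic mechanisms, and both of our proofs apply individual rationality at arbitrarily large bids. They do not determine the best ratio when individual rationality is dropped, or when all speeds lie in a known bounded interval.

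Fleischer and Wang also ask for a description of all truthful and envy-free mechanisms for $\qcmax$. Lemma~\ref{lem:pair} is a necessary condition in the deterministic case, and it may be a useful starting point.

\end{document}
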